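# Exact and Refinable Abstractions of Gradient-Like Morse–Smale Systems by Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that every smooth Morse–Smale system without closed orbits on a closed manifold has arbitrarily fine exact abstractions by timed automata. Exact means that the runs of the automaton and the trajectories of the system visit the same cells at the same times, on an unbounded horizon. In particular, the abstractions are complete, also when the system has saddles.

The cells, which need not be connected, are bounded by transversal level sets of smooth Lyapunov functions, and $n$ functions suffice in dimension $n$. The automata have rational constants, and their number of clocks grows with the partition.

A converse is also proved. Among smooth systems with hyperbolic equilibria, the Morse–Smale systems without closed orbits are precisely those for which arbitrarily fine exact abstractions exist throughout a $C^1$-neighborhood.

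## I. Introduction

A safety property of a continuous system can be verified on a timed automaton that over-approximates the system. To falsify the property, the runs of the automaton must also correspond to real trajectories. It is therefore of interest to know which systems can be represented by a timed automaton without spurious runs.

Timed abstractions of continuous systems are constructed in [5], and bisimulations are obtained from foliations in [6]. Approximate bisimulations for incrementally uniformly bounded discrete-time systems are given in [7].

Sloth and Wisniewski [1] partition the state space by level sets of Lyapunov functions. They state that Morse–Smale systems have sound and refinable abstractions, and that hyperbolic linear systems have complete and refinable ones. The method is developed further in [2], [3]. In [4] they show that, for their automata, a saddle prevents completeness when the partitioning functions decrease strictly along trajectories. They conclude that in general only sound abstractions can be generated. This leaves the following problem.

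**Problem 1.** Given a nonlinear system with several equilibria, find arbitrarily fine partitions by Lyapunov functions on which a timed automaton reproduces the behavior of the system exactly.

We solve the problem for all smooth Morse–Smale systems without closed orbits on closed manifolds, here called *gradient-like*.

- Any finite family of regular level sets of Lyapunov functions admits an exact abstraction after an arbitrarily small displacement along the trajectories (Theorem 1).
- The cells can be made arbitrarily small using $n$ Lyapunov functions, which depend on the precision (Theorem 2). Thus the completeness result of [1] extends to nonlinear systems with saddles, and completeness is strengthened to exactness.
- Among systems with hyperbolic equilibria, no other system has arbitrarily fine exact abstractions $C^1$-robustly, even if arbitrary finite partitions are allowed (Theorem 3).

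There is no conflict with [4]. The automata there have one clock per function, and completeness requires a single transit time for each slice. Our automata belong to the general class defined in [1], but they have more clocks, and the transit time may depend on the past of the run. The results are existence results; no algorithm or size bound is claimed.

Several of the tools are adapted from elsewhere. Breaking and gluing of trajectories come from Morse homology [14]. Pushing a map onto a cubical complex is in the spirit of Federer and Fleming [15]. A link between shadowing and regular languages appears in [16], and flattening a tangency is a standard step in the study of robust shadowing [17].

## II. Preliminaries

This section fixes the systems, the automata, and the relation between them.

A system $\Gamma=(X,f)$ consists of a closed connected Riemannian manifold $X$ of dimension $n\ge1$ and a $C^\infty$ vector field $f$ with flow $\phi_t$. For hyperbolic equilibria $p,q$ we put $W(p,q)=W^u(p)\cap W^s(q)$. The system is *gradient-like Morse–Smale* if its nonwandering set consists of finitely many hyperbolic equilibria and all intersections $W(p,q)$ are transversal [10].

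**Definition 1 (Lyapunov Function).** A smooth function $\psi:X\to\mathbb R$ is a Lyapunov function if its critical points are nondegenerate and are precisely the equilibria, $\dot\psi=d\psi(f)<0$ at all other points, and $\dot\psi(x)\le-c\,d(x,p)^2$ near each equilibrium $p$, for some $c>0$.

Every gradient-like Morse–Smale system has a Lyapunov function [9, Theorem 1]. If a Lyapunov function exists, all nonwandering points are equilibria, and each nonconstant trajectory joins two different equilibria. In particular, there are no closed orbits.

**Definition 2 (Timed Automaton [8], [1]).** A timed automaton has finitely many locations, clocks and edges. Each location has an invariant, and each edge has a symbol, a guard and a set of clocks to be reset. Invariants and guards are conjunctions of constraints $c\bowtie k$ and $c-c'\bowtie k$, where $k\in\mathbb Q$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. A run starts with all clocks at zero. It consists of finitely many time steps, during which the invariant holds, and edges whose guards hold.

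The *signal* of a run of duration $t>0$ assigns to each $s\in[0,t)$ the location occupied immediately after time $s$.

Let $K$ be a finite partition of $X$ into *cells*, and let $\alpha_K(x)$ be the cell containing $x$. Let $\mathcal A$ be a timed automaton whose locations are the cells, all of them initial. Denote by $\phi_{\mathcal A}(t,e)$ the set of values at time $t$ of the signals that start in $e$.

**Definition 3 (Complete and Exact Abstraction).** The automaton $\mathcal A$ is a *complete* abstraction if $\phi_{\mathcal A}(t,e)=\alpha_K(\phi_t(e))$ for all $e\in K$ and $t\ge0$. It is *exact* if, for every $t>0$, its signals on $[0,t)$ are precisely the maps $s\mapsto\alpha_K(\phi_s(x))$ with $x\in X$.

An exact abstraction is complete, and hence sound. Completeness concerns the two ends of a trajectory, whereas exactness concerns all cells visited and all switching times.

**Proposition 1 (Passage Near an Equilibrium).** Let $p$ be a hyperbolic equilibrium, and let $a$ and $b$ range over compact subsets of the manifolds $W^s(p)$ and $W^u(p)$. There is a continuous map $\pi(a,b,s)\in X$, defined for large $s$, such that
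$$\pi(a,b,s)\to a,\qquad \phi_s(\pi(a,b,s))\to b$$
uniformly as $s\to\infty$.

*Proof.* By the Hartman–Grobman theorem [18, Ch. IX], a local homeomorphism $H$ conjugates the linear flow $e^{tA}$ on $E^s\oplus E^u$ to $\phi_t$ near $p$, preserving time. Fix $t_*$ so large that $\hat a=H^{-1}\phi_{t_*}(a)\in E^s$ and $\hat b=H^{-1}\phi_{-t_*}(b)\in E^u$ are uniformly small. Put
$$\pi=\phi_{-t_*}H\big(\hat a+e^{-(s-2t_*)A}\hat b\big).$$
Then $\phi_s(\pi)=\phi_{t_*}H\big(e^{(s-2t_*)A}\hat a+\hat b\big)$, and both limits follow. ∎

## III. Generation of Partitions from Level Sets

A *level system* $\mathcal S$ consists of Lyapunov functions $\psi_1,\dots,\psi_k$ and a finite set of regular values, called levels, for each of them. The pairs $(i,a)$, with $a$ a level of $\psi_i$, are indexed by $l\in\Lambda=\{1,\dots,m\}$. The system is *transversal* if the differentials of the functions are linearly independent wherever their chosen level sets meet.

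The *pattern* of a point is
$$P(x)=\{l=(i,a)\mid\psi_i(x)>a\}.$$
An *extended cell* is a nonempty set consisting of all points with a given pattern. It is an intersection of slices $\psi_i^{-1}((a,a'])$. These are the slices of [1], taken half-open so that they are disjoint.

A partition is *generated* by $\mathcal S$ if it is obtained by splitting each extended cell into finitely many relatively open and closed subsets. Along a trajectory the pattern is nonincreasing and right-continuous, and the cell changes only when the pattern does. Hence no cell is visited twice.

For $l=(i,a)$ define the *crossing time*
$$T_l(x)=\sup\{t\mid\psi_i(\phi_t(x))>a\}\in[-\infty,\infty].$$
The inequalities $T_l(x)>t$ and $T_l(x)<t$ are equivalent to $\psi_i(\phi_t(x))>a$ and $\psi_i(\phi_t(x))<a$, respectively. Thus $T_l$ is continuous. It is smooth where it is finite, by the implicit function theorem, and $T_l\circ\phi_t=T_l-t$.

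**Definition 4 (Shift).** A family $T'=(T'_l)$ is a *$\delta$-shift* of $T=(T_l)$ if $T'_l=T_l$ where $T_l$ is infinite, and $T'_l=T_l+\sigma_l$ elsewhere, with $\sigma_l$ smooth, constant along trajectories, and $|\sigma_l|\le\delta$.

A shift is again continuous, and a $\delta'$-shift of a $\delta$-shift is a $(\delta+\delta')$-shift.

**Proposition 2.** Let $\delta>0$ be sufficiently small, and let $T'$ be a $\delta$-shift of $T$.

1. There are diffeomorphisms $h_i$ of $X$, equal to the identity near the equilibria and moving each point along its trajectory by time at most $\delta$, such that the $\psi_i\circ h_i$ are Lyapunov functions which, with the original levels, have crossing times $T'$.
2. There are arbitrarily small $a\in\mathbb Q^m$ such that a level system with crossing times $T'+a$ is transversal.

*Proof.* Take $\delta$ so small that the compact sets $N_l=\{|T_l|\le3\delta\}$ belonging to different levels of one function are disjoint. Choose a smooth $\kappa:\mathbb R\to[0,1]$ supported in $(-2\delta,2\delta)$, with $\kappa(0)=1$ and $|\kappa'|<1/\delta$. On each $N_l$ belonging to $\psi_i$ put
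$$h_i(x)=\phi_{-\sigma_l(x)\kappa(T'_l(x))}(x),$$
and let $h_i$ be the identity elsewhere. On $N_l$,
$$T_l\circ h_i=T'_l-\sigma_l\,\big(1-\kappa(T'_l)\big).$$
Along a trajectory, the right-hand side is a function of $T'_l$ that has positive derivative and vanishes at $0$. Hence $h_i$ is a diffeomorphism preserving the oriented trajectories, and $T_l\circ h_i$ has the sign of $T'_l$ everywhere. This proves 1).

For $I\subseteq\Lambda$ consider $(T'_l)_{l\in I}$ on the open set where it is finite. This map is smooth and proper, so its regular values form an open set, which is dense by Sard's theorem. Choose a small rational $a$ such that $-(a_l)_{l\in I}$ is a regular value for every $I$. On the level set $\{T'_l+a_l=0\}$, the differential of the corresponding Lyapunov function is a nonzero multiple of $dT'_l$. This proves 2). ∎

## IV. Generation of an Exact Timed Automaton

This section reduces exactness to a property of the crossing times.

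A subset of $\mathbb R^I$ is *zonal* if it is a finite union of sets, each defined by finitely many constraints $t_a-t_b\bowtie k$ with $k\in\mathbb Q$. Zonal sets are preserved by Boolean operations and rational translations. By Fourier–Motzkin elimination, they are also preserved by coordinate projections.

Let $\Gamma$ be gradient-like Morse–Smale. On $W(p,q)$ the time $T_l$ equals $+\infty$ for $l\in P(q)$, equals $-\infty$ for $l\notin P(p)$, and is finite for $l$ in
$$I(p,q)=P(p)\setminus P(q).$$
We regard $T(W(p,q))$ as a subset of $\mathbb R^{I(p,q)}$. The family $T$, or its level system, is called *zonal* if all these sets are zonal.

**Proposition 3 (Sufficient Condition for Exactness).** Let $\mathcal S$ be zonal. Let $K$ be generated by some of the functions of $\mathcal S$, and suppose that each cell of $K$ is a union of extended cells of $\mathcal S$. Then $K$ has an exact abstraction.

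*Proof.* For a sequence $\mathbf e=(e_0,\dots,e_r)$ of distinct cells, let $Z(\mathbf e)$ be the set of $t_0<\dots<t_{r+1}$ for which some trajectory lies in $e_j$ during $[t_j,t_{j+1})$ for every $j$.

The trajectory of $x$ has pattern $P$ during $[t_j,t_{j+1})$ if and only if
$$T_l(x)\ge t_{j+1}\ \ (l\in P),\qquad T_l(x)\le t_j\ \ (l\notin P).\tag{1}$$
Take the finite union over the pairs $(p,q)$ and over the sequences of extended cells of $\mathcal S$ that refine $\mathbf e$. Projecting away $T(x)$ and the additional switching times shows that $Z(\mathbf e)$ is zonal. Choose a rational $\theta>0$ such that the constants of all the sets $Z(\mathbf e)$ lie in $\theta\mathbb Z$.

Put $t_0=0$. A *history* $(\mathbf e;t_1,\dots,t_r)$ is *feasible* if $(t_0,\dots,t_r,t)\in Z(\mathbf e)$ for some $t$. Its *deadline* $D>t_r$ is the supremum of these $t$. If $D$ is finite, then
$$D=t_j+\nu\theta\quad\text{for some } j\le r\text{ and some integer }\nu\ge1.\tag{2}$$
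Moreover, a finite deadline is attained. Indeed, $X$ is compact, the conditions (1) for the functions generating $K$ are closed, and each cell is closed in its extended cell.

The automaton is defined as follows.

- **Locations:** the cells of $K$.
- **Clocks:** $c_e$ and $w_e$ for each $e\in K\cup\{*\}$.
- **Invariants:** $w_e\le\theta$ for all $e$, in every location.
- **Changes of location:** an edge from $e$ to $e'\neq e$ resets $c_e$ and $w_e$. It is enabled when the current history, extended by $e'$ and the current time, is feasible.
- **Loops:** for each $e$, every location has a loop that resets $w_e$. It is enabled when $w_e=\theta$ and the current time is less than the deadline of the current history.

The edge symbols play no role. We check that the enabling conditions can be written as guards. Changes of location occur at positive, strictly increasing times. Hence the cells already left are those with $c_*-c_e>0$. With $e_{-1}=*$, the current time is $c_*$ and $t_j=c_*-c_{e_{j-1}}$. Every difference of two of these times is therefore a clock or a difference of two clocks. For fixed $\mathbf e$, the conditions on the times are projections of the zonal sets above. Each enabling condition is thus a finite disjunction of guards, and it is implemented by parallel edges.

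Every history of a run is feasible. Suppose that the run reaches the deadline (2). The clock $w_{e_{j-1}}$ was zero at time $t_j$ and has since been reset only at the value $\theta$, so it now equals $\theta$. Its loop is disabled, and time cannot advance unless the location changes. Hence no run exceeds a deadline, and every signal is that of a trajectory.

Conversely, the automaton can follow any trajectory. At each instant, after a possible change of location, the deadline lies strictly in the future, so the required loops are enabled. ∎

## V. Necessary Conditions for Exactness

In this section the partitions are arbitrary. We call $\Gamma$ *finely abstractable* if, for every $\epsilon>0$, some finite partition with cells of diameter at most $\epsilon$ has an exact abstraction.

**Proposition 4.** Let $K$ have an exact abstraction with constants in $\theta\mathbb Z$. Then the *sampled words*
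$$\alpha_K(x)\,\alpha_K(\phi_\theta(x))\cdots\alpha_K(\phi_{N\theta}(x)),\qquad x\in X,\ N\ge0,$$
form a regular language.

*Proof.* Use the region equivalence of [8] with time unit $\theta$, refined by the constraints $c-c'\bowtie\nu\theta$ with $|\nu\theta|$ at most the largest absolute value of a constant. It has finite index and is a time-abstract bisimulation.

Call a *step* a piece of a run that has duration $\theta$ and begins with a time step of positive length. Add a fresh clock, equal to zero at the beginning of the step. The bisimulation for the enlarged automaton shows that equivalent states have steps leading to equivalent states.

By exactness, the sampled words are the sequences of locations at the beginnings of consecutive steps, starting from a state reachable in zero time. They are therefore recognized by the finite graph of equivalence classes. ∎

The pumping lemma now gives a number $R$ such that each sampled word of length at least $R$ has a nonempty block, within its first $R$ letters, that can be repeated arbitrarily often. Note that $1/\theta$ can be taken to be an arbitrarily large integer.

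**Proposition 5.** A finely abstractable system has no hyperbolic closed orbit of irrational period.

*Proof.* Let $\gamma$ be such an orbit. Choose $\epsilon<\operatorname{diam}\gamma$ so that $\gamma$ is the only full trajectory staying within $\epsilon$ of $\gamma$. Take cells of diameter at most $\epsilon/2$, and $\theta\max|f|\le\epsilon/2$.

Pump a sampled word of a point of $\gamma$, and take a limit of points in the middle of the repetitions. This gives a point $z$, an integer $\nu\ge1$, and a $\nu$-periodic sequence of cells $e_j$ meeting $\gamma$, such that $\phi_{j\theta}(z)\in\overline{e_j}$ for all $j\in\mathbb Z$. Hence $z\in\gamma$. The points $\phi_{j\nu\theta}(z)$ are then dense in $\gamma$ and lie in $\overline{e_0}$, a contradiction. ∎

**Proposition 6.** Let $\Gamma$ be finely abstractable, let $p$ be a hyperbolic equilibrium, and let $D$ be a neighborhood of a point $x$ in the manifold $W^u(p)$. For every $\epsilon>0$ and every $y\in X$ sufficiently close to $x$, there is $z\in D$ with
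$$d(\phi_t(z),\phi_t(y))\le\epsilon\quad\text{for all }t\ge0.$$

*Proof.* Choose $r>0$ and a compact disc $D_0\subset W^u(p)$ containing every point whose backward trajectory stays within $r$ of $p$. Choose an integer $t_0>0$ with $d(\phi_{-t}(x),p)<r/2$ for $t\ge t_0$. Decrease $\epsilon$ so that $\epsilon<r/2$ and the points of $\phi_{t_0}(D_0)$ within $\epsilon$ of $x$ lie in $D$.

Take cells of diameter at most $\epsilon/4$, and $\theta\max|f|\le\epsilon/4$ with $j_0=t_0/\theta$ an integer. Let $y$ be so close to $x$ that $d(x,y)<\epsilon/4$ and $d(\phi_{-j\theta}(y),p)<r/2$ for $j_0\le j\le j_0+R$.

Pump the sampled word of $y$ for the times $-(j_0+R)\theta,\dots,N\theta$. We obtain $z_N$ with
$$\begin{aligned}d(\phi_{j\theta}(z_N),\phi_{j\theta}(y))&\le\epsilon/4&&(-j_0\le j\le N),\\ d(\phi_{-j\theta}(z_N),p)&\le r/2+\epsilon/4&&(j_0\le j\le j_0+N).\end{aligned}$$
Let $z$ be a limit point of the $z_N$. The second estimate gives $\phi_{-t_0}(z)\in D_0$. The first then gives $z\in D$ and the asserted bound. ∎

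## VI. Exact Partitions of the State Space by Lyapunov Functions

In Subsections A–C the system is gradient-like Morse–Smale. The idea is to round the time that a trajectory spends in each cell to a grid. The difficulty is that the times spent near saddles are unbounded.

### A. Gluing with Prescribed Times

Let $x_j\in W(p_{j-1},p_j)$ for $j=1,\dots,r$. Let $U_j\subseteq X$ be an open neighborhood of $x_j$, and let $u_j:U_j\to\mathbb R^{d_j}$, $d_j\ge0$, be a smooth map whose restriction to $W(p_{j-1},p_j)$ is a submersion at $x_j$.

For $z\in X$ and $s\in\mathbb R^{r-1}$ put $z_1=z$ and $z_{j+1}=\phi_{s_j}(z_j)$. Define
$$\mathcal G_S=\{(z,s)\in W(p_0,p_r)\times[S,\infty)^{r-1}\mid z_j\in U_j\text{ for all }j\}.$$
Maximum norms are used in Subsections A–C.

**Proposition 7.** There are $\eta_0,S_0>0$ with the following property. Let $S\ge S_0$, and let $v:W(p_0,p_r)\to\mathbb R^{r-1}$ be continuous with $|v(z)-s|\le C$ on $\mathcal G_S$. Suppose that $|w_j-u_j(x_j)|\le\eta_0$ for all $j$, and that $b\in[S+C,\infty)^{r-1}$. Then some $(z,s)\in\mathcal G_S$ satisfies
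$$u_j(z_j)=w_j\ \ (1\le j\le r),\qquad v(z)=b.$$

*Proof.* Fix a chart at each $x_j$. The map
$$(a,a')\mapsto\big(a-a',\,u_j(a)-u_j(x_j)\big)$$
on $W^u(p_{j-1})\times W^s(p_j)$ is a submersion at $(x_j,x_j)$. Indeed, the differential of its first component is onto by transversality. The kernel of this differential is the diagonal copy of $T_{x_j}W(p_{j-1},p_j)$, on which $du_j$ is onto. Hence the map has a continuous right inverse $\xi_j\mapsto(a_j,a'_j)$ on a cube $|\xi_j|\le2\eta_0$, with $a_j,a'_j$ in $U_j$ and in the chart.

Using Proposition 1 at $p_j$, define
$$z_1^-=a_1,\qquad z_j^+=\pi(a'_j,a_{j+1},s_j),\qquad z_{j+1}^-=\phi_{s_j}(z_j^+),\qquad z_r^+=a'_r,$$
where $1\le j<r$. Let $F(\xi,s)$ have the components
$$F_j=\big(z_j^--z_j^+,\ u_j(z_j^-)-u_j(x_j)\big).$$
As $\min_js_j\to\infty$, we have $z_j^-\to a_j$ and $z_j^+\to a'_j$ uniformly. Choose $S_0$ so that, when all $s_j\ge S_0$, the points $z_j^\pm$ lie in $U_j$ and in the chart, and $|F(\xi,s)-\xi|\le\eta_0$.

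Consider the compact cube $Q=\{|\xi|\le2\eta_0,\ |s-b|\le C\}$ and its closed subset $Q_0$ on which $z_j^-=z_j^+$ for all $j$. On $Q_0$ we have $(z_1^-,s)\in\mathcal G_S$. By Tietze's theorem, the function $v(z_1^-)-s$ extends from $Q_0$ to a continuous map $E:Q\to[-C,C]^{r-1}$.

Put $\omega_j=(0,w_j-u_j(x_j))$. The map
$$(\xi,s)\mapsto\big(\xi-F(\xi,s)+\omega,\ b-E(\xi,s)\big)$$
sends $Q$ into itself, so it has a fixed point by Brouwer's theorem. At this point $F=\omega$. Hence the point lies in $Q_0$, and $u_j(z_j^-)=w_j$. Finally, $v(z_1^-)=s+E=b$. ∎

### B. Rounding the Crossing Times

**Proposition 8.** Suppose that different equilibria have different patterns. Then $T$ has a zonal $\delta$-shift for every $\delta>0$.

*Proof.* Fix a rational $\tau>0$ with $2m\tau<\min(\delta,1)$.

*Step 1: Smooth dwell times.* Let $\zeta$ be a smooth increasing homeomorphism of $\mathbb R$ that equals the identity outside $[-\tau,\tau]$ and vanishes to infinite order at $0$. For $l=1,\dots,m$ in turn, replace every $T_j$ by $T_l+\zeta(T_j-T_l)$ at the points where both times are finite.

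Each replacement is a $\tau$-shift. It is smooth because it leaves $T_j$ unchanged near any point where $T_j$ is finite and $T_l$ is infinite. After the $l$th replacement, $T_j-T_l$ vanishes to infinite order at each of its zeros. Later replacements preserve this property, since they keep the zero set of each difference and multiply the difference by a smooth function. We write $T$ for the resulting $m\tau$-shift, and define patterns by $P(x)=\{l\mid T_l(x)>0\}$. The patterns of the equilibria are unchanged.

Any function $u$ formed from the $T_l$ by maxima and minima is now smooth where it is finite. To see this, note that near a point $x$ it takes only values of those $T_l$ with $T_l(x)=u(x)$, and these have the same derivatives of all orders at $x$. By induction on $\nu$, the derivative $D^\nu u$ exists in local coordinates and equals $D^\nu T_l$ on $\{u=T_l\}$.

For $P\subseteq\Lambda$ put
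$$T_P^{\rm in}=\max_{l\notin P}T_l,\qquad T_P^{\rm out}=\min_{l\in P}T_l,$$
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The *dwell time* $g_P\in[0,\infty]$ is the length of $\{t\in\mathbb R\mid T_P^{\rm in}\le t<T_P^{\rm out}\}$. It is constant along trajectories. It is smooth where $T_P^{\rm in}$ and $T_P^{\rm out}$ are finite, since there it equals $\max(T_P^{\rm in},T_P^{\rm out})-T_P^{\rm in}$. In particular, $g_P$ is smooth near $W(p,q)$ for every $P$ in
$$\mathcal P(p,q)=\{P\mid P(q)\subsetneq P\subsetneq P(p)\}.$$

*Step 2: The shift.* Choose numbers $\beta_P\in(0,\tau)$, and call the elements of $\beta_P+\tau\mathbb Z$ the *thresholds* of $P$. A pattern $P\in\mathcal P(p,q)$ is *active* at $x\in W(p,q)$ if $g_P(x)$ is a threshold of $P$.

Apply Sard's theorem to the maps $(g_P)_{P\in\mathcal F}$ on $W(p,q)$, for all $p\neq q$ and all $\mathcal F\subseteq\mathcal P(p,q)$. It shows that, for almost every $\beta$, the active dwell times have independent differentials on $W(p,q)$ at every point. Fix such a $\beta$.

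The construction has two further parameters, a small $\eta>0$ and a large $M\ge1$. Let $\rho_P$ be smooth and nondecreasing, with
$$\rho_P(t+\tau)=\rho_P(t)+\tau,\qquad\rho_P=0\text{ on }[0,\beta_P-\eta],\qquad\rho_P=\tau\text{ on }[\beta_P+\eta,\tau].$$
Let $\chi:[0,\infty]\to[0,1]$ be smooth, equal to $1$ on $[0,M]$ and to $0$ on $[M+1,\infty]$. Put $\Delta_P(t)=\chi(t)(\rho_P(t)-t)$ and $\Delta_P(\infty)=0$. Then $|\Delta_P|\le\tau$ and $\Delta_P(0)=0$. Where $T_l$ is finite, define
$$T'_l=T_l+\sum_{P\ni l}\Delta_P(g_P)\prod_{Q:\ l\in Q\subsetneq P}\chi(g_Q).\tag{3}$$
A trajectory visits at most $m$ patterns containing $l$, so $|T'_l-T_l|\le m\tau$.

We check that the term of $P$ is smooth near any point $x$ with $T_l(x)$ finite. Note that $T_P^{\rm out}\le T_l$. There are three cases.

- If $T_P^{\rm in}(x)=+\infty$, then $g_P=0$ near $x$, and the term vanishes.
- Suppose that $T_P^{\rm in}(x)$ or $T_P^{\rm out}(x)$ is $-\infty$. At nearby points with $g_P>0$, the time $T_l-T_P^{\rm in}$ exceeds $m(M+1)$. This time is spent in at most $m$ patterns $Q$ with $l\in Q\subseteq P$. One of them has $\chi(g_Q)=0$, so the term vanishes near $x$.
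- Otherwise both times are finite at $x$. For $l\in Q\subseteq P$, the time $T_Q^{\rm out}(x)$ is finite, and $T_Q^{\rm in}(x)$ is finite or $+\infty$. So $g_Q$ is smooth or zero near $x$.

Thus $T'$ is a $\delta$-shift of the original crossing times. Let $g'_P$ denote its dwell times.

Consider a nonconstant trajectory with successive patterns $P_0\supsetneq\dots\supsetneq P_\nu$. By (3), all crossing times at the switch from $P_{j-1}$ to $P_j$ are shifted by the same amount $\sigma_j$, where
$$\sigma_1=0,\qquad\sigma_{j+1}=\chi(g_{P_j})\sigma_j+\Delta_{P_j}(g_{P_j}).$$
The interval between two consecutive switches changes by $\sigma_{j+1}-\sigma_j$, which is less than $1$ in absolute value. If $g_{P_j}\le M$, its new length is $\rho_{P_j}(g_{P_j})\ge0$. If $g_{P_j}>M$, its new length is positive. The order of the switches is therefore weakly preserved, and no new pattern is visited. Consequently, on $W(p,q)$ and for $P\in\mathcal P(p,q)$,
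$$|g'_P-g_P|\le1,\qquad g'_P=\rho_P(g_P)\ \text{ if }g_P\le M.\tag{4}$$

*Step 3: Limits of dwell times.* Fix $p\ne q$ with $W(p,q)\neq\emptyset$. Write $g$ and $g'$ for the vectors of dwell times indexed by $\mathcal P(p,q)$. Let $Y$ be the closure of $g(W(p,q))$ in $[0,\infty]^{\mathcal P(p,q)}$. This set is compact and does not depend on $\eta$ or $M$.

Let $y=\lim g(x^\nu)\in Y$. After passing to a subsequence, all differences $T_l(x^\nu)-T_{l'}(x^\nu)$ with $l,l'\in I(p,q)$ converge in $[-\infty,\infty]$. Group together the indices whose differences have finite limits. This splits $I(p,q)$ into classes $I_1,\dots,I_r$, ordered by time. Pick $l_j\in I_j$. After passing to a further subsequence, the points $\phi_{T_{l_j}(x^\nu)}(x^\nu)$ converge to a point $x_j$.

By continuity, $T_l(x_j)$ is finite for $l\in I_j$, equals $+\infty$ for $l\in P(q)\cup I_{j+1}\cup\dots\cup I_r$, and equals $-\infty$ otherwise. The forward limit of $x_j$ and the backward limit of $x_{j+1}$ thus have the same pattern, and hence coincide. The same argument identifies the two ends. We obtain equilibria $p=p_0,\dots,p_r=q$ with $x_j\in W(p_{j-1},p_j)$ and $I_j=I(p_{j-1},p_j)$.

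Choose $C$ and neighborhoods $U_j$ of $x_j$ on which $|T_l|\le C/2$ for $l\in I_j$, and on which $g_P$ is smooth for $P\in\mathcal P(p_{j-1},p_j)$. If $(z,s)\in\mathcal G_S$ with $S>C$, the trajectory of $z$ crosses all levels of $I_j$ before any level of $I_{j+1}$. Therefore
$$\begin{aligned}&g_P(z)=g_P(z_j)&&\text{for }P\in\mathcal P(p_{j-1},p_j),\\&|g_P(z)-s_j|\le C&&\text{for }P=P(p_j),\ 0<j<r,\\&g_P(z)=0&&\text{for all other }P\in\mathcal P(p,q).\end{aligned}\tag{5}$$
Applying (5) to the sequence $x^\nu$ shows that $y_P$ equals $g_P(x_j)$, $\infty$ and $0$ in the three cases, respectively.

*Step 4: A box for each limit.* Choose $\lambda>0$ such that every finite $y_P$ is more than $2\lambda$ away from each threshold of $P$ other than $y_P$ itself. Shrink $U_j$ so that $|g_P-y_P|<\lambda$ on $U_j$ for $P\in\mathcal P(p_{j-1},p_j)$.

Let $u_j$ be the vector of dwell times active at $x_j$. By the choice of $\beta$, Proposition 7 applies and gives $\eta_0$ and $S_0$. Put $S=\max(S_0,C+1)$, and choose $R\in\tau\mathbb Z$ with $R\ge S+C+1$. Define the box $B_y=\prod_PJ_P$ by
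$$J_P=\begin{cases}\{\nu\tau\}&\text{if }\beta_P+(\nu-1)\tau<y_P<\beta_P+\nu\tau,\\ [\nu\tau,(\nu+1)\tau]&\text{if }y_P=\beta_P+\nu\tau,\\ [R,\infty)&\text{if }y_P=\infty,\end{cases}$$
where $\nu$ is an integer. Let $O_y$ be the neighborhood of $y$ consisting of the $y'$ with $|y'_P-y_P|<\lambda$ when $y_P$ is finite, and $y'_P>R+1$ when $y_P=\infty$. None of these choices depends on $\eta$ or $M$.

Suppose that $\eta<\min(\lambda,\eta_0)$ and that $M>y_P+\lambda$ for all finite $y_P$. We claim that

(a) $g'(x)\in B_y$ whenever $x\in W(p,q)$ and $g(x)\in O_y$;

(b) $B_y\subseteq g'(W(p,q))$.

For finite $y_P$, the function $\rho_P$ maps $(y_P-\lambda,y_P+\lambda)$ into $J_P$. Together with (4), this gives (a).

To prove (b), let $b\in B_y$. For each pattern $P$ active at some $x_j$, choose $w_P\in[y_P-\eta,y_P+\eta]$ with $\rho_P(w_P)=b_P$. Put $v_j=g'_{P(p_j)}$ for $0<j<r$. These functions are continuous on $W(p,q)$, and $|v_j(z)-s_j|\le C+1$ on $\mathcal G_S$ by (4) and (5).

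Proposition 7 gives $(z,s)\in\mathcal G_S$ with $g_P(z)=w_P$ for the active patterns, and $g'_{P(p_j)}(z)=b_{P(p_j)}$ for $0<j<r$. By (4), $g'_P(z)=b_P$ for the active patterns. For each remaining $P$, the set $J_P$ is a single point, and $|g_P(z)-y_P|<\lambda$ by (5). Hence $g'(z)=b$.

*Step 5: Conclusion.* Cover $Y$ by finitely many sets $O_y$, and do so for each of the finitely many pairs $(p,q)$. Now fix $\eta$ and $M$ to satisfy all the resulting requirements. By (a) and (b), $g'(W(p,q))$ is the union of the corresponding boxes $B_y$.

A vector $t\in\mathbb R^{I(p,q)}$ of crossing times is determined by its dwell times $g(t)$ up to a common additive constant, because
$$t_l-\min_{l'}t_{l'}=\sum_{P\in\mathcal P(p,q),\ P\ni l}g_P(t).$$
The set $T'(W(p,q))$ is invariant under adding such constants, since $W(p,q)$ is invariant under the flow. It therefore equals $\{t\mid g(t)\in\bigcup B_y\}$. For each ordering of the coordinates, every $g_P(t)$ is zero or a difference of two coordinates. The finite endpoints of the boxes lie in $\tau\mathbb Z$, so the set is zonal. ∎

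### C. Exact and Refinable Abstraction

We first construct level systems with small cells. Let $\psi$ be a Lyapunov function and $u:X\to\mathbb R^d$ a continuous map. Approximate $u$ uniformly by a smooth map $\tilde u$ that is constant near each equilibrium. For small $c>0$, all components of
$$\Psi=(\psi,\ \psi+c\tilde u_1,\dots,\psi+c\tilde u_d)\tag{6}$$
are Lyapunov functions, because $\dot\psi$ is bounded away from zero outside any neighborhood of the equilibria.

A *$\mu$-grid* is a choice of levels with spacing less than $\mu$ that extends beyond the range of each component on both sides.

Take for $u$ a Whitney embedding, so that $d=2n$. If $\tilde u$ is close to $u$, the fibers of $\Psi$ have diameter less than a given $\epsilon$. By compactness, there is then $\mu>0$ such that
$$|\Psi(x)-\Psi(x')|\le3\mu\ \Longrightarrow\ d(x,x')<\epsilon.\tag{7}$$
The extended cells of a $\mu$-grid have diameter at most $\epsilon$. This remains true if each component is composed with a diffeomorphism that changes its values by less than $\mu$.

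**Theorem 1.** Let $\Gamma$ be gradient-like Morse–Smale, let $\psi_1,\dots,\psi_k$ form a level system, and let $\delta>0$. There are diffeomorphisms $h_i$, equal to the identity near the equilibria and moving points along trajectories by time at most $\delta$, such that the Lyapunov functions $\psi_i\circ h_i$, with the same levels, form a transversal and zonal level system. Its partition into extended cells has an exact abstraction.

*Proof.* Adjoin a level system as in (7), with $\epsilon$ less than the distance between any two equilibria. Different equilibria then have different patterns. We may assume that $\delta$ is small enough for Proposition 2.

Proposition 8 gives a zonal $\delta/2$-shift $T'$. By Proposition 2, there is a rational $a$ with $|a|<\delta/2$ such that $T'+a$ is the family of crossing times of a transversal level system of the stated form. This family is zonal. Discarding the adjoined functions preserves transversality, and it preserves zonality by projection. Proposition 3 gives the abstraction. ∎

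**Theorem 2.** Let $\Gamma$ be a gradient-like Morse–Smale system of dimension $n$, and let $\epsilon>0$. Then $\Gamma$ has an exact abstraction whose cells have diameter at most $\epsilon$. The partition can be chosen in either of the following ways.

1. It consists of the extended cells of a transversal level system of $2n+1$ Lyapunov functions.
2. It is generated by a transversal level system of $n$ Lyapunov functions. Each cell is then a union of connected components of one extended cell.

*Proof.* For 1), apply Theorem 1 to the grid in (7), with $\delta$ so small that the functions change by less than $\mu$.

For 2) we use a theorem of Pasynkov [13, Theorem 1.1]: if a continuous map $\psi$ between finite-dimensional compact metric spaces has fibers of dimension at most $d$, then there is a continuous map $u$ into $[0,1]^d$ such that $(\psi,u)$ has zero-dimensional fibers. The level sets of a Lyapunov function have empty interior, so the theorem applies with $d=n-1$.

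There is $\mu_0>0$ such that every connected set on which $(\psi,u)$ varies by at most $\mu_0$ has diameter less than $\epsilon$. Otherwise, a Hausdorff limit of the closures of such sets would be a nontrivial continuum in a fiber. Take $|\tilde u-u|\le\mu_0/4$ in (6). Then, for some $\mu>0$, every connected set on which $\Psi:X\to\mathbb R^n$ varies by at most $5\mu$ has diameter less than $\epsilon$. Fix a $\mu$-grid.

For each closed box $B$ of the grid, let $B^+$ be its closed $\mu$-neighborhood and $B^{++}$ its open $2\mu$-neighborhood. The components of the open set $\Psi^{-1}(B^{++})$ split $\Psi^{-1}(B^+)$ into finitely many disjoint compact *pieces*, each of diameter less than $\epsilon$. Choose $\epsilon'>0$ less than the distance between any two pieces belonging to the same box.

Adjoin a level system as in (7) for $\epsilon'$. Apply Theorem 1 to the joint system, with $\delta$ so small that each function changes by less than the value of $\mu$ for its grid. Every extended cell of the first $n$ new functions lies in one set $\Psi^{-1}(B^+)$. Its nonempty intersections with the pieces of that set are the cells of $K$.

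Thus $K$ is generated by $n$ functions, and its cells have diameter less than $\epsilon$. Each extended cell of the joint system has diameter at most $\epsilon'$, so it lies in one cell of $K$. Proposition 3 gives the abstraction. ∎

In particular, for every cell $e$ and every $t\ge0$, the union of the cells in $\phi_{\mathcal A}(t,e)$ contains $\phi_t(e)$ and lies within $\epsilon$ of it. The error does not grow with time.

Hyperbolic linear systems on bounded sets are a special case. Close a large ball in $E^s$ to a sphere by adding a source, and a large ball in $E^u$ by adding a sink. The product of the two flows is gradient-like Morse–Smale, and it agrees with the linear system on the product of the balls.

### D. Necessity of the Morse–Smale Condition

**Theorem 3.** Suppose that all equilibria of $\Gamma=(X,f)$ are hyperbolic. The following are equivalent.

1. $\Gamma$ is gradient-like Morse–Smale.
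2. The conclusion of Theorem 2 holds, for all $\epsilon>0$, for every smooth vector field in some $C^1$-neighborhood of $f$.
3. Every smooth vector field in some $C^1$-neighborhood of $f$ is finely abstractable.

If $n=2$, they are also equivalent to the conclusion of Theorem 2 holding, for all $\epsilon>0$, for $\Gamma$ alone.

*Proof.* Morse–Smale systems form a $C^1$-open set and are structurally stable [11]. Hence 1) implies 2) by Theorem 2. Clearly 2) implies 3). Assume 3).

*The nonwandering set.* The equilibria are isolated, and hence finite in number. Suppose that some other point is nonwandering. By the closing lemma [12], there are vector fields arbitrarily $C^1$-close to $f$ with a closed orbit. A further small perturbation makes this orbit hyperbolic, and it then persists under smoothing. Multiplying the field by a constant close to $1$ makes the period irrational. This contradicts Proposition 5.

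So all nonwandering points are equilibria. There are no homoclinic trajectories either, since their points are nonwandering by Proposition 1 with $a=b$.

*Linearizing at a tangency.* Suppose that $W^u(p)$ and $W^s(q)$ are not transversal at $x$. Then $p\ne q$. Take a chart at $q$ in which the local stable manifold lies in $E^s$, and put $A=Df(q)$. Use an inner product with $E^s\perp E^u$ for which $A$ strictly contracts $E^s$ and strictly expands $E^u$. Move $x$ along its trajectory into a small ball of $E^s$ on which $f$ also contracts.

Let $\kappa$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. In the chart put
$$f_1(\xi)=f(\xi)+\kappa(|\xi|/\varrho)\,(A\xi-f(\xi)).$$
This field is linear near $q$, and $f_1\to f$ in $C^1$ as $\varrho\to0$. It is tangent to $E^s$ and contracts there. For small $\varrho$, the backward trajectories of a small disc around $x$ in $W^u(p)$ avoid the perturbation. Thus the tangency persists for $f_1$. Fix $\varrho$, and move $x$ along its $f_1$-trajectory until the arc $\phi_{[-1,0]}(x)$ lies in the interior of the linear region.

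*Flattening the tangency.* Let $E_0$ be a complement of $\mathbb Rf_1(x)$ in $E^s$. Use the flow-box coordinates $(t,\xi)\mapsto\phi_t(x+\xi)$, with $t\in[-1,0]$ and small $\xi\in E_0\oplus E^u$. In these coordinates, the local piece of $W^u(p)$ is
$$\{\xi=v+G(v)\mid v\in V\}.$$
Here $V$ is a subspace, $G$ takes values in a complement of $V$, and $G(0)=0$, $DG(0)=0$. By nontransversality, $V\subseteq E^s\oplus L$ for a proper subspace $L$ of $E^u$.

Let $a\ge0$ be smooth, supported in $(-1,0)$, with integral $1$. Obtain $f_2$ by adding to $f_1$ the field
$$-a(t)\,\kappa(|\xi|/\varrho')\,G(v),$$
where $v$ is the $V$-component of $\xi$. The added field has $C^1$-norm $O(\varrho')$. For small $v$, the new flow carries $(-1,v+G(v))$ to $(0,v)$. For small $\varrho'$, the backward trajectories of these starting points avoid the perturbation. So the unstable manifold of $p$ for $f_2$ contains a disc $D_0\subset x+V$ around $x$.

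For small $c>0$ and small $\varrho'$, the field $f_2$ is finely abstractable by 3), and it equals $A\xi$ on
$$\Omega=\{|\xi^s|<|x|+c,\ |\xi^u|<c\}.$$

*The contradiction.* For $s>0$ choose $b_s\in E^u$ orthogonal to $e^{sA}L$, with $|b_s|=c/2$. Put $y_s=x+e^{-sA}b_s$. Then $y_s\to x$ as $s\to\infty$. During $[0,s]$ the trajectory of $y_s$ stays in the compact set $\{|\xi^s|\le|x|,\ |\xi^u|\le c/2\}\subset\Omega$, and its final unstable component is $b_s$.

Apply Proposition 6 to $f_2$, with $D=\phi_{(-\epsilon,\epsilon)}(D_0)$. For large $s$, it gives $z_0\in D_0$ whose forward trajectory stays within $\epsilon(1+\max|f_2|)$ of that of $y_s$. If $\epsilon$ is small, independently of $s$, this trajectory remains in $\Omega$ during $[0,s]$. Its final unstable component then lies in $e^{sA}L$, at distance at least $c/2$ from $b_s$. For small $\epsilon$ this is a contradiction. Thus 3) implies 1).

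*Surfaces.* Let $n=2$, and suppose that the conclusion of Theorem 2 holds for $\Gamma$. Since a Lyapunov function exists, only transversality has to be checked. A nontransversal intersection is a trajectory joining a saddle $p$ to a saddle $q$. Let $D$ be a compact arc of it with $x$ in its interior, and let $b\in W^u(q)\setminus\{q\}$. By Proposition 1 there are points $y_s\to x$ with $\phi_s(y_s)\to b$. But $\phi_s(D)$ converges uniformly to $q$, which contradicts Proposition 6. ∎

## VII. Conclusion

Exact abstractions by timed automata have been shown to exist, at every precision, for smooth Morse–Smale systems without closed orbits on closed manifolds. They are obtained by displacing level sets of Lyapunov functions along the trajectories until the crossing times are described by finitely many clock constraints. Every run of the resulting automaton is realized by a trajectory, so the abstraction supports falsification as well as verification.

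Among systems with hyperbolic equilibria, this class cannot be enlarged if the property is to persist under $C^1$-small perturbations and the clock constants are rational.

The construction gives no bound on the number of cells or clocks, and it does not ensure that the cells are connected. These questions, and the computation of the displaced level sets, are left open.
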